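\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\large\textsc{Principal Component Regression without Concentration:\\ Sharp Rates and the Number of Components}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study principal component regression for heavy-tailed, slowly mixing data, whose leading sample eigenvectors may be unrelated to the population ones. If every component above an eigenvalue cut-off is retained, an oracle inequality holds for every covariance matrix. It needs no eigengap, has no logarithmic loss, and restricts the dimension only as Gaussian data do. One index of tails and memory determines whether the Gaussian rate holds for all spectra; for independent data the threshold is six moments. The same index determines how many components must be retained. With weak factors, using the true number of factors can be inconsistent even when the cut-off rule is as efficient as regression on the population components.
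\end{abstract}

\section{Introduction}

Principal component regression (PCR) compresses many predictors into a few linear combinations and regresses the target on them. It underlies diffusion index forecasting (Stock and Watson, 2002; Bai and Ng, 2006). Its theory usually begins by showing that the sample covariance matrix is close to its expectation. With heavy tails or long memory this step can fail, because one turbulent episode can create a sample eigenvalue larger than that of a weak factor.

Brownlees, Gu\dh mundsson and Wang (2024), henceforth BGW, prove oracle inequalities for PCR when $K$ eigenvalues of the covariance matrix of $p$ predictors grow like $p^\alpha$ and the others are bounded. With $m>4$ moments and $T$ observations they need, roughly, $p^{1-\alpha}\ll T^{1-2/m}$. Independent Gaussian data need only $p^{1-\alpha}\ll T$. We ask whether this loss is a property of PCR. We find that it is real when $K$ components are retained, and that it disappears when components are retained according to the size of their eigenvalues.

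Let $\{(Y_t,X_t')'\}$ be a strictly stationary zero-mean sequence in $\R\times\R^p$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat v_1,\hat v_2,\ldots$ be the eigenvalues and eigenvectors of $\hS=T^{-1}\sum_{t=1}^TX_tX_t'$. For $k\le\operatorname{rank}\hS$, PCR with $k$ components is the empirical risk minimizer
\[
\hat\theta_k=\operatorname*{argmin}_{\theta\in\operatorname{span}(\hat v_1,\ldots,\hat v_k)}\ \frac1T\sum_{t=1}^T(Y_t-\theta'X_t)^2 .
\]
PCR with cut-off $\mu>0$ is $\hat\theta=\hat\theta_{\hat k}$, where $\hat k=\#\{j:\hat\lambda_j\ge\mu\}$. We evaluate it by $R(\hat\theta)-R^*$, where $R(\theta)=\E(Y_t-\theta'X_t)^2$ and $R^*=\min_\theta R(\theta)$. Under Assumption 2(ii) of BGW, which we do not otherwise use, $R(\hat\theta)$ is their conditional risk.

Let $\lambda_1\ge\cdots\ge\lambda_p$ be the population eigenvalues, and let $A_K$ be the excess risk of the best linear predictor based on the first $K$ population components. With more than six moments and a sufficiently fast polynomial mixing rate, our main theorem gives, for $\mu\le\lambda_K/2$,
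\begin{equation}\label{eq:intro}
R(\hat\theta)-R^*\le(1+\eta)A_K+C\left\{\frac KT+\frac{\sum_{j>K}\lambda_j^2}{T\mu^2}+\Big(\frac{\sum_{j>K}\lambda_j}{T\mu}\Big)^2\right\}
\end{equation}
whenever the term in braces is small. Nothing else is assumed about the spectrum. Each term already arises for independent Gaussian data. We also find the sharp exponent that replaces the final square under heavier tails or longer memory, and the exact order of the number of components needed in a factor model.

Four lines of work are closest to ours. The first concerns weak factors, and includes BGW, Bai and Ng (2023), Jiang, Uematsu and Yamagata (2023) and Boot and Keijsers (2025). It works under conditions that make the idiosyncratic sample eigenvalues negligible relative to those of the factors. Heavy tails and persistence are known to produce large spurious eigenvalues (Auffinger, Ben Arous and P\'ech\'e, 2009; Onatski and Wang, 2021), and we allow them.

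The second concerns the risk of PCR with independent observations: see Bing et al.\ (2021), who also consider an eigenvalue threshold, Hucker and Wahl (2023), Green and Romanov (2025), Kim et al.\ (2026) and Zhao (2026). Gap-free bounds for spectral cut-off with bounded features are in Blanchard and M\"ucke (2018), and the two tail sums in \eqref{eq:intro} are familiar from ridge regression (Tsigler and Bartlett, 2023). These analyses use concentration of a sample covariance or Gram matrix. To our knowledge, \eqref{eq:intro} was not known without it.

The third shows that overestimating the number of factors can be tolerated or repaired (Moon and Weidner, 2015; Barigozzi and Cho, 2020; Fan and Liao, 2022). Here overestimation is necessary. The fourth is learning without concentration (Mendelson, 2015; Koltchinskii and Mendelson, 2015), from which we take the use of one-sided bounds on $\hS$. PCR poses an extra difficulty, since its class of prediction rules is itself built from $\hS$.

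Section \ref{sec:asm} sets out the assumptions. Section \ref{sec:main} states the main theorem and the lower bounds, and Section \ref{sec:proof} proves the main theorem. Section \ref{sec:factor} treats factor models and the number of components. Section \ref{sec:end} concludes, and the appendix contains the remaining proofs.

\section{Notation, Preliminaries and Assumptions}\label{sec:asm}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_S^2=w'Sw$. For a random vector, $\|Z\|_{L_q}=(\E\|Z\|^q)^{1/q}$.

Let $\Sigma=\E X_tX_t'$. After discarding directions in which $X_t$ vanishes almost surely, we may take $\Sigma$ nonsingular. For $K\ge1$ write $\Sigma=V_K\Lambda_KV_K'+V_R\Lambda_RV_R'$, where $\Lambda_K$ holds the $K$ largest eigenvalues. The population components and the idiosyncratic coordinates are
\[
P_t=\Lambda_K^{-1/2}V_K'X_t,\qquad u_t=V_R'X_t .
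\]
Let $\theta^*$ minimize $R$ and put $\varepsilon_t=Y_t-X_t'\theta^*$. Then $\E X_t\varepsilon_t=0$ and $R(\theta)-R^*=\|\theta-\theta^*\|_\Sigma^2$. We do not assume that the linear model is correct. With $\theta_P=V_KV_K'\theta^*$ and $\theta_u=\theta^*-\theta_P$, the approximation error is $A_K=\|\theta_u\|_\Sigma^2$.

Call $(K,\mu)$ \emph{admissible} if $0<\mu\le\lambda_K/2$, and define
\[
\tau_1=\sum_{j>K}\lambda_j,\qquad \tau_2=\sum_{j>K}\lambda_j^2,\qquad \rho=\frac{\tau_1}{T\mu}.
\]

\begin{asm}[Distribution]\label{a:dist}
For some $m>2$, $\|Y_t\|_{L_m}\le C_Z$ and $\|v'X_t\|_{L_m}\le C_Z\|v\|_\Sigma$ for all $v\in\R^p$.
\end{asm}

This is the heavy-tail condition of BGW with a wider range of $m$. It bounds $\|\theta^*\|_\Sigma$ and $\|\varepsilon_t\|_{L_m}$, and Minkowski's inequality gives $\|u_t\|_{L_m}\le C_Z\tau_1^{1/2}$.

\begin{asm}[Dependence]\label{a:mix}
For some $a>0$, the $\beta$-mixing coefficients of $\{(Y_t,X_t')'\}$ satisfy $\beta(l)\le C_\beta l^{-a}$ for all $l\ge1$.
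\end{asm}

The rates depend on $m$ and $a$ only through the index
\begin{equation}\label{eq:nu}
\nu=\frac{1+1/a}{2/m+1/a},\qquad\text{which satisfies}\qquad \nu-j=\frac{a(1-2j/m)-(j-1)}{1+2a/m}
\end{equation}
for every $j$. We have $1<\nu<m/2$, and under geometric mixing $\nu$ may be taken arbitrarily close to $m/2$. In the lower bounds we also allow $a=\infty$, meaning independent data and $\nu=m/2$.

\begin{asm}[Scores]\label{a:score}
For all $v\in\R^p$, and for $W_t=\varepsilon_t$ or $W_t=b'P_t$ with $\|b\|\le1$, we have $\Var(\sum_{t=1}^Tv'X_tW_t)\le C_ST\|v\|_\Sigma^2$.
\end{asm}

This condition involves no product of two idiosyncratic terms. It holds whatever the tails and memory of $\{u_t\}$ if that process is independent of $\{(P_t,\varepsilon_t)\}$ and the latter is i.i.d.\ with bounded fourth moments in every direction. By the next lemma it is redundant when $\nu>2$.

\begin{lem}\label{lem:var}
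Suppose Assumptions \ref{a:dist} and \ref{a:mix} hold with $\nu>2$. For any real $F_t=F(Y_t,X_t)$ and any interval $I$, $\Var(\sum_{t\in I}F_t)\le C|I|\,\|F_t\|_{L_{m/2}}^2$. In particular, Assumption \ref{a:score} holds for every $K$.
\end{lem}

Throughout, $C$ and $c$ are positive constants that depend only on the constants in the assumptions and on the parameters $\eta,\delta,s,\alpha_0$ of the statement at hand. They never depend on $T$, $p$, $K$, $\mu$ or $\Sigma$.

\section{Performance of Empirical Risk Minimization}\label{sec:main}

Our main result compares PCR with regression on the population components, for an arbitrary spectrum.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{a:dist} and \ref{a:mix} hold with $\nu>2$. Let $s\in[1,2]$ satisfy $s<\nu-1$, and let $\eta,\delta\in(0,1)$. There are $C,c>0$ such that, for every admissible $(K,\mu)$ with $K/T+\rho\le c$,
\[
R(\hat\theta)-R^*\le(1+\eta)A_K+C\left(\frac KT+\frac{\tau_2}{T\mu^2}+\rho^{\,s}\right)
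\]
with probability at least $1-\delta$. In particular, \eqref{eq:intro} holds when $\nu>3$.
\end{thm}

The term $K/T$ would be incurred even if $P_t$ were observed (Tsybakov, 2003). The next theorem shows that the other two terms cannot be improved.

\begin{thm}\label{thm:lower}
Let $\mu=\lambda_K/2$.

(i) There are absolute constants $C,c>0$ with the following property. Let $X_t$ be i.i.d.\ $\mathcal N(0,\Sigma)$ with $\tau_2\ge CT\lambda_{K+1}^2>0$, and let $Y_t$ be the last coordinate of $P_t$, so that $A_K=0$. With probability at least $1/2$,
\[
\min_k R(\hat\theta_k)-R^*\ge c\min\Big\{1,\ \frac{\tau_2}{T\mu^2}+\rho^2\Big\}.
\]

(ii) For all $m>2$ and $a\in(0,\infty]$ there is a sequence of processes and sample sizes, satisfying Assumptions \ref{a:dist} and \ref{a:mix} with fixed constants, for which $K=1$, $A_K=0$, $\rho\to0$ and $1/T+\tau_2/(T\mu^2)\le\rho^2$, while $R(\hat\theta)-R^*\ge c\rho^{\,\nu-1}$ with probability at least $1/2$.
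\end{thm}

We make three remarks. First, for $\nu>2$ the critical exponent of $\rho$ is $\min\{2,\nu-1\}$. The Gaussian rate holds for all spectra and admissible cut-offs when $\nu>3$, and it fails for some when $\nu<3$. For independent or geometrically mixing data the dividing line is six moments. Part (i) shows that $\rho\to0$ is needed for consistency even with Gaussian data and the best $k$ in hindsight.

Second, consider the setting of BGW, where $\lambda_K\asymp p^\alpha$, $\lambda_{K+1}=O(1)$ and mixing is geometric. For $m>6$ and an admissible $\mu\asymp p^\alpha$, the estimation error is at most of order
\begin{equation}\label{eq:rate}
\frac KT+\frac{p^{1-2\alpha}}T+\Big(\frac{p^{1-\alpha}}T\Big)^2 .
\end{equation}
Their heavy-tail bound has an extra factor $\log T$ in the first term, $K\log T$ in the second and more than $KT^{2/m}$ in the third. It also requires $K$ and $p^{1-\alpha}$ to lie below $T^{1-2/m}$, where we require only $cT$. Their bound is stronger in one respect: its failure probability decays polynomially in $T$, whereas our constants depend on a fixed $\delta$.

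Third, neither $K$ nor $\lambda_K$ has to be known. Compute $\hat\theta^{(1)},\ldots,\hat\theta^{(J)}$ with cut-offs $\mu_1,\ldots,\mu_J$ from the first $\lfloor T/3\rfloor$ observations. Let $\check\theta$ be the one with the smallest squared error on the last $\lfloor T/3\rfloor$.

\begin{prop}\label{prop:holdout}
Suppose Assumptions \ref{a:dist} and \ref{a:mix} hold with $\nu>2$, and let $\eta,\delta\in(0,1)$. If $J\le cT$, then with probability at least $1-\delta$,
\[
R(\check\theta)-R^*\le(1+\eta)\min_{j\le J}\{R(\hat\theta^{(j)})-R^*\}+CJ/T .
\]
\end{prop}

For predictors with unit variances, take $\mu_j=2^{-j}p$ and $J=\lceil2\log_2T\rceil$. This grid meets $(\lambda_K/4,\lambda_K/2]$ whenever $\lambda_K\ge2p/T^2$. Hence $\check\theta$ attains the bound of Theorem \ref{thm:main} for the best such $K$, up to an additive $C\log(T)/T$.

\section{Proof of Main Result}\label{sec:proof}

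The proof never shows that the sample eigenvectors are close to the population ones, since they need not be. It starts from an exact expansion of $\hat\theta$ in centred sample averages. Put
\[
w_j=\mu^j\Sigma^{-j}\theta_P\ \ (j\ge0),\qquad g_0=\frac1T\sum_{t=1}^TX_t\varepsilon_t,\qquad g_j=(\hS-\Sigma)w_j\ \ (j\ge1),
\]
and let $\Pi$ be the projector onto the retained eigenvectors. Define $\hat A=\|\theta_u\|_{\hS}^2$ and
\[
S_1=\sum_{j\ge0}\|(\hS+\mu I)^{-1/2}g_j\|,\qquad S_2=\sum_{j\ge0}\|(\hS+\mu I)^{-1}g_j\|_{\hS}\le S_1 .
\]

\begin{lem}\label{lem:decomp}
Let $(K,\mu)$ be admissible. With $\phi_0(z)=z^{-1}1\{z\ge\mu\}$ and $\phi_j(z)=\mu^{-j}z^{j-1}1\{z<\mu\}$ for $j\ge1$,
\begin{equation}\label{eq:identity}
\hat\theta=\theta_P+\Pi\theta_u+\sum_{j\ge0}\phi_j(\hS)g_j .
\end{equation}
Consequently $\|\hat\theta-\theta^*\|_{\hS}\le\hat A^{1/2}+2S_2$ and $\mu^{1/2}\|\hat\theta-\theta_P\|\le\hat A^{1/2}+2S_1$.
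\end{lem}

To pass from the sample norm to the risk we need only a lower bound on $\hS$. Let $L$ be the span of $\theta^*$ and the columns of $V_K$, and let $\dist$ denote Euclidean distance.

\begin{prop}\label{prop:iso}
Suppose Assumptions \ref{a:dist} and \ref{a:mix} hold, and let $\eta,\delta\in(0,1)$. There is $C_0$ such that, if $T\ge C_0K$, then with probability at least $1-\delta$ we have $\hat A\le(1+\eta)A_K$ and
\begin{equation}\label{eq:iso}
\|w\|_\Sigma^2\le(1+\eta)\|w\|_{\hS}^2+C_0\frac{\tau_1}T\dist(w,L)^2\qquad\text{for all }w\in\R^p .
\end{equation}
\end{prop}

The last ingredient concerns $D=T^{-1}\sum_tu_tu_t'$. This matrix may have many eigenvalues above $\mu$, but a score vector puts little weight on the corresponding eigenvectors.

\begin{prop}\label{prop:score}
Suppose Assumptions \ref{a:dist} and \ref{a:mix} hold with $\nu>2$. Let $s$ be as in Theorem \ref{thm:main} and $\rho\le1$. Let $W_t=W(Y_t,X_t)$ satisfy $\|W_t\|_{L_m}\le1$ and $\E u_tW_t=0$. On an enlarged probability space we can write $T^{-1}\sum_tu_tW_t=h_1+h_2$ with
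\[
\frac{\E\|h_1\|_D^2}{\mu^2}+\frac{\E\|h_2\|^2}{\mu}\le C\Big(\frac{\tau_2}{T\mu^2}+\rho^{\,s}\Big).
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal E$ be the event of Proposition \ref{prop:iso} with parameters $\eta_0=\eta/8$ and $\delta/2$. Choose $c$ so that $T\ge C_0K$ and $C_0\rho\le\eta_0$. Apply \eqref{eq:iso} to $w=\hat\theta-\theta^*$, for which $\dist(w,L)\le\|\hat\theta-\theta_P\|$. By Lemma \ref{lem:decomp}, on $\mathcal E$,
\begin{align}
R(\hat\theta)-R^*&\le(1+\eta_0)(\hat A^{1/2}+2S_2)^2+C_0\rho(\hat A^{1/2}+2S_1)^2\notag\\
&\le(1+\eta)A_K+C(S_2^2+\rho S_1^2).\label{eq:basic}
\end{align}

On $\mathcal E$ we also have $\Sigma\preceq2(\hS+\mu I)$. So for any $g\in\R^p$ and any splitting $V_R'g=h_1+h_2$,
\begin{align*}
\|(\hS+\mu I)^{-1/2}g\|&\le\sqrt2\,\|\Lambda_K^{-1/2}V_K'g\|+\mu^{-1/2}\|V_R'g\|,\\
\|(\hS+\mu I)^{-1}g\|_{\hS}&\le\sqrt2\,\|\Lambda_K^{-1/2}V_K'g\|+\mu^{-1}\|h_1\|_D+\mu^{-1/2}\|h_2\| .
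\end{align*}
Each $g_j$ is the centred average of $X_tW_t$. Here $W_t=\varepsilon_t$ for $j=0$, and $W_t=X_t'w_j=b_j'P_t$ with $\|b_j\|\le C2^{-j}$ for $j\ge1$. In both cases $\E u_tW_t=0$. Assumption \ref{a:score}, applied to each coordinate, gives
\[
\E\|\Lambda_K^{-1/2}V_K'g_j\|^2\le C4^{-j}K/T,\qquad \E\|V_R'g_j\|^2\le C4^{-j}\tau_1/T .
\]
Summing over $j$ with Minkowski's inequality, and using Proposition \ref{prop:score} for the second bound,
\begin{equation}\label{eq:S}
\E[S_1^21_{\mathcal E}]\le C\Big(\frac KT+\rho\Big),\qquad \E[S_2^21_{\mathcal E}]\le C\Big(\frac KT+\frac{\tau_2}{T\mu^2}+\rho^{\,s}\Big).
\end{equation}
The theorem follows from \eqref{eq:basic}, \eqref{eq:S} and Markov's inequality.
\end{proof}

\section{Factor Models and the Number of Components}\label{sec:factor}

The example behind Theorem \ref{thm:lower}(ii) has a population eigenvalue next to the cut-off. A factor model has none, and then the idiosyncratic component needs only $m>2$ moments and any polynomial mixing rate. Let $\tilde\vartheta$ be the least squares coefficient of $Y_t$ on $P_t$, and let $\tilde\theta=V_K\Lambda_K^{-1/2}\tilde\vartheta$ be the corresponding infeasible rule.

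\begin{thm}\label{thm:factor}
Suppose Assumptions \ref{a:dist}--\ref{a:score} hold, and let $\eta,\delta\in(0,1)$. Let $(K,\mu)$ be admissible with $K<p$ and $K/T+\rho\le c$, and put $\kappa=K\rho+\lambda_{K+1}/\mu$. With probability at least $1-\delta$,
\begin{align}
\|\hat\theta-\tilde\theta\|_\Sigma^2&\le C\kappa\Big(A_K+\frac KT+\rho\Big),\label{eq:equiv}\\
R(\hat\theta)-R^*&\le(1+\eta)A_K+C\Big(\frac KT+\rho\min\{1,\kappa\}\Big).\label{eq:factor}
\end{align}
\end{thm}

In the setting of BGW, \eqref{eq:factor} gives \eqref{eq:rate} with its last term multiplied by $K$, for every $m>4$. For fixed $K$ this is again the Gaussian rate. If in addition $A_K=0$, $\alpha>1/2$, $p\to\infty$ and $p^{1-\alpha}=o(\sqrt T)$, then \eqref{eq:equiv} gives $T\|\hat\theta-\tilde\theta\|_\Sigma^2\to0$ in probability. PCR is then first-order equivalent to the infeasible regression.

The cut-off rule achieves this by keeping spurious components along with the factors. The next theorem counts them, and shows that no rule can manage with fewer.

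\begin{thm}\label{thm:count}
(i) Suppose Assumptions \ref{a:dist} and \ref{a:mix} hold, and let $\alpha_0>0$ and $\delta\in(0,1)$. If $(K,\mu)$ is admissible, $\mu\ge p^{\alpha_0}\lambda_{K+1}$ and $K/T+\rho+1/p\le c$, then with probability at least $1-\delta$,
\[
K\le\hat k\le K+CT\rho^{\,\nu}.
\]

(ii) Let $m>2$ and $a\in(0,\infty]$. Take any sequences $K<p$ and $\lambda\ge2$, indexed by $T$, and set $\Sigma=\operatorname{diag}(\lambda I_K,I_{p-K})$ and $\mu=\lambda/2$. Suppose $\rho\to0$ and $T\rho^{\,\nu}\to\infty$. There are processes with this covariance matrix and $A_K=0$, satisfying Assumptions \ref{a:dist}--\ref{a:score} with fixed constants, such that with probability tending to one
\[
R(\hat\theta_k)-R^*\ge1/4\qquad\text{for all }k\le cT\rho^{\,\nu}.
\]
\end{thm}

For fixed $K$, the quantity $T\rho^{\,\nu}$ decides whether the true number of factors is a safe choice. If it tends to zero, then $\hat k=K$ with probability tending to one and all our bounds apply to $\hat\theta_K$. If it diverges, then $\hat\theta_K$ can be inconsistent, and so can PCR based on any consistent estimator of $K$. With $\nu=m/2$ the boundary is $p^{1-\alpha}\asymp T^{1-2/m}$, so the exponent in the restriction of BGW is sharp for their estimator.

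For example, take $K=1$, $m=4$, $a=1$, $\lambda=p^{3/4}$ and $p\asymp T^{8/5}$, so that $\nu=4/3$ and $\rho\asymp T^{-3/5}$. On the process of part (ii), every PCR with at most $cT^{1/5}$ components is inconsistent. On the same data the cut-off rule is first-order equivalent to regression on the single population component.

\section{Conclusions}\label{sec:end}

Heavy tails and serial dependence can destroy the leading sample principal components while leaving PCR forecasts intact. With an eigenvalue cut-off and $\nu>2$, PCR competes with regression on the population components for every spectrum, and $\nu=3$ is the threshold for doing so at the Gaussian rate. In a factor model the worst-case number of extra components is of order $T\rho^{\,\nu}$. Estimating the number of factors and choosing the number of components for a forecast are therefore different problems. Our lower bounds concern PCR and not all estimators. We have not settled the case $s=\nu-1$ of Theorem \ref{thm:main}, or the best dependence on $\delta$.

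\appendix
\section{Proofs}

We use the following published results.
\begin{itemize}
\item[(B)] \emph{Berbee's lemma} (Rio, 2017, Chapter 5). Given a $\sigma$-field $\mathcal G$, a random vector $Z$ and an independent uniform variable $\omega$, there is a copy $Z^*$ of $Z$ that is $\mathcal G\vee\sigma(Z,\omega)$-measurable, is independent of $\mathcal G$, and has $\Prob(Z^*\ne Z)=\beta(\mathcal G,\sigma(Z))$. With H\"older's inequality, this gives $|\E U'Z|\le2\beta(\mathcal G,\sigma(Z))^{1-2/q}\|U\|_{L_q}\|Z\|_{L_q}$ when $U$ is $\mathcal G$-measurable, $\E Z=0$ and $q>2$.
\item[(H)] \emph{Hoffmann-J\o rgensen's inequality} (Ledoux and Talagrand, 1991, Chapter 6). A sum $G$ of independent centred vectors of length at most $b$ satisfies $\|G\|_{L_q}\le C_q(\|G\|_{L_2}+b)$.
\item[(T)] \emph{Matrix Chernoff inequality} (Tropp, 2012). Let $G$ be a sum of independent positive semi-definite $d\times d$ matrices of norm at most $b$, with $\|\E G\|\le\lambda$. Then $\Prob(\|G\|\ge y)\le d(e\lambda/y)^{y/b}$ for $y\ge e\lambda$.
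\item[(G)] \emph{Gordon's inequality} (Gordon, 1985), combined with Gaussian concentration. For a $T\times d$ standard Gaussian matrix $Z$ and $S\succeq0$, with probability at least $7/8$, $\min_{\|z\|=1}\|S^{1/2}Z'z\|\ge(\tr S)^{1/2}-C(T\|S\|)^{1/2}$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:var}]
By \eqref{eq:nu}, $\nu>2$ means $a(1-4/m)>1$. By (B) with $q=m/2$, the lag-$l$ autocovariance of $F_t$ is at most $Cl^{-a(1-4/m)}\|F_t\|_{L_{m/2}}^2$, which is summable. For the last claim use $\|v'X_tW_t\|_{L_{m/2}}\le C\|v\|_\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
By definition $\hat\theta=\phi_0(\hS)(\hS\theta^*+g_0)=\Pi\theta^*+\phi_0(\hS)g_0$. Since $\mu w_{j-1}=\Sigma w_j=\hS w_j-g_j$,
\[
(I-\Pi)w_{j-1}=\mu^{-1}\hS(I-\Pi)w_j-\mu^{-1}(I-\Pi)g_j .
\]
We iterate this relation, as in the series solution of a Sylvester equation (Bhatia, 1997, Section VII.2). Because $\|\hS(I-\Pi)\|\le\mu$ and $w_j\to0$ geometrically, we obtain
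\begin{equation}\label{eq:series}
(I-\Pi)\theta_P=-\sum_{j\ge1}\phi_j(\hS)g_j ,
\end{equation}
which proves \eqref{eq:identity}. The two inequalities follow from $0\le\phi_j(z)\le2/(z+\mu)$, together with $\|(I-\Pi)\theta_u\|_{\hS}^2\le\hat A$ and $\mu\|\Pi\theta_u\|^2\le\hat A$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:iso}}

Let $r=C_0\tau_1/T$ and $\mathcal S=\{w:\|w\|_\Sigma=1,\ r\dist(w,L)^2\le1\}$. By homogeneity, \eqref{eq:iso} follows if $\|w\|_{\hS}^2\ge1/(1+\eta)$ on $\mathcal S$. Let $\psi(y)=\min\{y^2,h^2\}$. For $w\in\mathcal S$,
\begin{equation}\label{eq:trunc}
\E[(w'X_t)^2-\psi(w'X_t)]\le C_Z^mh^{2-m}.
\end{equation}
Put $\Delta=\sup_{w\in\mathcal S}|T^{-1}\sum_t\psi(w'X_t)-\E\psi(w'X_t)|$.

Split $\{1,\ldots,T\}$ into residue classes modulo $l\le T$. Each class has $n\ge T/(2l)$ elements. By (B), its observations can be replaced with i.i.d.\ copies, each of which differs from the original with probability at most $\beta(l)$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Chapters 4 and 6) then give
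\[
\E\Delta\le h^2\beta(l)+8h\max_n\E\sup_{w\in\mathcal S}|w'\bar X_n| .
\]
Here $\bar X_n$ is an average of $n$ i.i.d.\ copies of $X_t$ with random signs, so $\E\bar X_n\bar X_n'=\Sigma/n$.

Let $\Psi$ be the projection onto $L$ that is orthogonal for $\|\cdot\|_\Sigma$. Each $w\in\mathcal S$ can be written as $\Psi w+(I-\Psi)V_R\gamma$ with $\|\Psi w\|_\Sigma\le1$ and $r\|\gamma\|^2\le1$. The second term is absent if $K=p$. As $\dim L\le K+1$ and $I-\Psi$ contracts $\|\cdot\|_\Sigma$,
\[
\E\sup_{w\in\mathcal S}|w'\bar X_n|\le\sqrt{\frac{K+1}n}+\sqrt{\frac{\tau_1}{rn}}\le4\sqrt{\frac l{C_0}} .
\]
Choose $h$, then $l$, then $C_0\ge l$, so that $\E\Delta$ and the right side of \eqref{eq:trunc} are both at most $\eta\delta/8$. With probability at least $1-\delta/2$ we have $\Delta\le\eta/4$, and then $\|w\|_{\hS}^2\ge1-\eta/2\ge1/(1+\eta)$ on $\mathcal S$.

If $A_K>0$, the vector $w=\theta_u/A_K^{1/2}$ lies in $\mathcal S$. By \eqref{eq:trunc}, with probability at least $1-\delta/2$ the sample mean of $(w'X_t)^2-\psi(w'X_t)$ is at most $\eta/4$. Together with $\Delta\le\eta/4$, this gives $\hat A\le(1+\eta)A_K$. \qed

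\subsection{Proof of Proposition \ref{prop:score}}

There is nothing to prove if $K=p$. Otherwise rescale $X_t$ and $\mu$ so that $\tau_1=1$ and $\mu=1/(T\rho)$. Let $Z_t=u_tW_t$, so that $\|Z_t\|_{L_{m/2}}\le C$. It suffices to write $\sum_tZ_t=G_1+G_2$ with
\begin{equation}\label{eq:goal}
\max_{t\le T}\E(u_t'G_1)^2\le C(T\tau_2+\rho^{\,s-2}),\qquad \E\|G_2\|^2\le CT\rho^{\,s-1}.
\end{equation}

We use a decoupling bound. Suppose $\E GG'\preceq Cn\Lambda_R$, the $\beta$-coefficient between $G$ and $u_t$ is at most $b$, and $2/m+2/q\le1$. Replacing $u_t$ with a copy independent of $G$, and applying H\"older's inequality where the two differ, gives
\begin{equation}\label{eq:dec}
\E(u_t'G)^2\le Cn\tau_2+Cb^{1-2/m-2/q}\|G\|_{L_q}^2 .
\end{equation}
The \emph{windows around $t$} are $\{t\}$ and the intervals $[t+n,t+2n)$ and $(t-2n,t-n]$ for $n=1,2,4,\ldots$, all intersected with $[1,T]$. We assign $n=1$ to $\{t\}$. By Lemma \ref{lem:var}, \eqref{eq:dec} applies to the sum of the $Z$'s over a window, with $b\le Cn^{-a}$.

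\medskip\noindent\textbf{Case $\nu>3$.} Take $G_2=0$ and $q=m/2$. A window contributes at most $C(\sqrt{n\tau_2}+n^{1-a(1-6/m)/2})$ to $\|u_t'G_1\|_{L_2}$. The last exponent is negative by \eqref{eq:nu}. Summing over windows gives $C(\sqrt{T\tau_2}+1)$, which proves \eqref{eq:goal}.

\medskip\noindent\textbf{Case $2<\nu\le3$.} Let $\ell=\lceil\rho^{-1/(1+2a/m)}\rceil$ and $h=\ell^{2a/m}$. By \eqref{eq:nu},
\begin{equation}\label{eq:scales}
\ell h\le C/\rho,\qquad \ell^{-a(1-2/m)}\le\rho^{\,\nu-1},\qquad \ell^{1-a(1-4/m)}\le\rho^{\,\nu-2}.
\end{equation}
Let $\bar Z_t$ be $Z_t1\{\|Z_t\|\le h\}$ minus its mean. By Lemma \ref{lem:var}, its sum over an interval $I$ also has covariance at most $C|I|\Lambda_R$.

Cut $[1,T]$ into consecutive blocks $I_i$ of length $\ell$, the last possibly shorter. Let $B_i$ and $\bar B_i$ be the block sums of $Z_t$ and $\bar Z_t$. Let $\mathcal G_i$ be generated by the data up to the end of $I_i$ and by independent uniform variables $\omega_1,\ldots,\omega_i$. By (B) there is a $\mathcal G_i$-measurable copy $B_i^*$ of $\bar B_i$ that is independent of $\mathcal G_{i-2}$ and has $\Prob(B_i^*\ne\bar B_i)\le\beta(\ell)$. Copies whose indices have the same parity are independent. Set
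\[
G_1=\sum_iB_i^*,\qquad G_2=\sum_i\Delta_i,\qquad \Delta_i=B_i-B_i^* .
\]

\emph{The sum $G_2$.} We have $\|\Delta_i\|_{L_{m/2}}\le C|I_i|$ and
\[
\E\|\Delta_i\|^2\le C|I_i|^2\{h^{2-m/2}+\beta(\ell)^{1-4/m}\}\le C|I_i|\,\ell^{1-a(1-4/m)} .
\]
Adjacent blocks are handled by the Cauchy--Schwarz inequality. For $j\ge i+2$, $B_j^*$ is centred and independent of $\Delta_i$, so by (B)
\[
|\E\Delta_i'\Delta_j|=|\E\Delta_i'B_j|\le C|I_i|\,\ell\,\{(j-i-1)\ell\}^{-a(1-4/m)} .
\]
This is summable in $j$. Hence $\E\|G_2\|^2\le CT\rho^{\,\nu-2}\le CT\rho^{\,s-1}$ by \eqref{eq:scales}.

\emph{The sum $G_1$.} Fix $t\in I_k$ and divide the blocks into three sets.

(a) $i\ge k+2$. For each parity, the sum of these $B_i^*$ is independent of $u_t$. They contribute at most $CT\tau_2$ to $\E(u_t'G_1)^2$.

(b) $|i-k|\le1$. Replacing $B_i^*$ with $\bar B_i$ costs at most $C(\ell h)^2\beta(\ell)^{1-2/m}\le C\rho^{\,\nu-3}$. Intersect the windows around $t$ with the union of these blocks, so that $n\le2\ell$. Apply \eqref{eq:dec} with $q=\max\{m/2,\,2m/(m-2)\}$. Since $\|\bar Z_t\|_{L_q}^2\le Ch^{2-m/q}$, the last term in \eqref{eq:dec} is at most
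\[
Ch^{2-m/q}\,n^{2-a(1-2/m-2/q)} .
\]
The exponent of $n$ equals $2-a\max\{1-6/m,0\}$, which is nonnegative because $\nu\le3$. The term is therefore bounded by its value at $n=2\ell$, which is $C(\ell h)^2\ell^{-a(1-2/m)}\le C\rho^{\,\nu-3}$. There are at most $C\log(2\ell)$ windows. As $s<\nu-1$, these blocks contribute at most
\[
C\{T\tau_2+\log^2(2\ell)\rho^{\,\nu-3}\}\le C(T\tau_2+\rho^{\,s-2}).
\]

(c) $i\le k-2$. Group the indices by $n\le k-i-1<2n$, for $n=1,2,4,\ldots$. The sum $G$ of the $B_i^*$ in a group is $\mathcal G_{k-n-1}$-measurable, so \eqref{eq:dec} applies with $b=\beta(n\ell)$ and with $n\ell$ in place of $n$. By (H), applied to each parity, $\|G\|_{L_q}^2\le C_q(n\ell+\rho^{-2})$. Choose $q$ so large that $a'=a(1-2/m-2/q)$ satisfies $a'/(1+2a/m)\ge s$. This is possible by \eqref{eq:nu}, and it implies $a'>1$ and $\ell^{-a'}\le\rho^{\,s}$. Then
\[
\|u_t'G\|_{L_2}\le C\{\sqrt{n\ell\tau_2}+n^{(1-a')/2}+n^{-a'/2}\rho^{(s-2)/2}\}.
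\]
Summing over dyadic $n\le T/\ell$ gives $C(\sqrt{T\tau_2}+\rho^{(s-2)/2})$.

Together, (a)--(c) prove \eqref{eq:goal}. \qed

\subsection{Proof of Proposition \ref{prop:holdout}}

By (B), at a cost of $\beta(\lfloor T/3\rfloor)\le\delta/2$ in probability, we may take the validation sample to be independent of the training sample. Condition on the latter. Put $d_j=\hat\theta^{(j)}-\theta^*$ and $r_j=\|d_j\|_\Sigma^2$. The rule $\check\theta$ minimizes the validation average $\hat r_j$ of $(X_t'd_j)^2-2\varepsilon_tX_t'd_j$. This average has mean $r_j$ and, by Lemma \ref{lem:var}, variance at most $C(r_j^2+r_j)/T$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/2$,
\[
|\hat r_j-r_j|\le C\sqrt{J/T}\,(r_j+r_j^{1/2})\le\eta r_j/3+CJ/T\qquad\text{for all }j .
\]
The claim follows because $(1+\eta/3)/(1-\eta/3)\le1+\eta$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

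Let $\mathbf X$ be the matrix with rows $X_t'/\sqrt T$, let $y=(Y_t/\sqrt T)_{t\le T}$, and put $M=\mathbf X\mathbf X'$. Then $\hat\theta_k=\mathbf X'N_ky$, where $N_k$ inverts $M$ on its $k$ leading eigenvectors and vanishes on the others. In particular $\hat\theta=\mathbf X'\phi_0(M)y$.

\medskip\noindent\textbf{Part (i).} Let $\mathbf U=\mathbf XV_R$. Note that $\tau_1\ge\tau_2/\lambda_{K+1}\ge CT\lambda_{K+1}$. By (G) and Markov's inequality, with probability at least $1/2$,
\[
\mathbf U\mathbf U'\succeq\frac{\tau_1}{4T}I,\qquad \mathbf U\Lambda_R\mathbf U'\succeq\frac{\tau_2}{4T}I,\qquad \|y\|^2\le4 .
\]
Work on this event and take any $k$. Put $z=N_ky$. The fitted coefficient of the last coordinate of $P_t$ is $\vartheta=\lambda_Ky'z$, and its true value is one. Since $N_k\preceq M^{-1}\preceq\{\lambda_Kyy'+\tau_1I/(4T)\}^{-1}$, we have $1-\vartheta\ge\rho/(32+\rho)$. Also $\|z\|^2\ge\vartheta^2/(4\lambda_K^2)$. With $b=\tau_2/(16T\lambda_K^2)$,
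\[
R(\hat\theta_k)-R^*\ge(1-\vartheta)^2+z'\mathbf U\Lambda_R\mathbf U'z\ge(1-\vartheta)^2+b\vartheta^2\ge\max\Big\{\frac{\rho^2}{(32+\rho)^2},\frac b{1+b}\Big\}.
\]
This proves part (i).

\medskip\noindent\textbf{A process with bursts.} The following construction is used here and for Theorem \ref{thm:count}. Given $H\ge1$, let $\ell=\lfloor H^{m/a}\rfloor$ and $\pi=H^{-m}/(8\ell)$. Take independent i.i.d.\ sequences of Bernoulli($\pi$) variables $\zeta_r$, random signs $\sigma_r$, and vectors $Z_r$ uniform on $\{-1,1\}^d$.

If $\zeta_r=1$ and the preceding $\ell-1$ values of $\zeta$ vanish, call $\{r,\ldots,r+\ell-1\}$ a \emph{burst}. Bursts are disjoint. For $t$ in the burst starting at $r$, set $r(t)=r$ and $\xi_t=H$. For other $t$, set $r(t)=t$ and $\xi_t=1$. The process $(\xi_t,\sigma_{r(t)},Z_{r(t)})$ is stationary, and at each date its three entries are independent. It has the following properties.
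\begin{itemize}
\item A date lies in a burst with probability $\bar\pi=\ell\pi(1-\pi)^{\ell-1}\asymp H^{-m}$, and $\E\xi_t^m\le2$. By Khintchine's inequality, $\xi_tZ_{r(t)}$ satisfies the moment bound in Assumption \ref{a:dist}.
\item Assumption \ref{a:mix} holds. The process is i.i.d.\ if $\ell=1$, and $\beta(l)=0$ for $l\ge2\ell$. Setting $\zeta_r=0$ for $r\le0$ makes the future independent of the past, and changes the future with probability at most $2\ell\pi$. Hence $\beta(l)\le4\ell\pi\le\ell^{-a}$ for all $l\ge1$.
\item The number of bursts contained in $[1,T]$ has mean $(T-\ell+1)\bar\pi/\ell$. Its variance is at most its mean, because starts at two distinct dates are either incompatible or independent.
\end{itemize}

\noindent\textbf{Part (ii).} Let $x=1/(\ell H^2)$ and $b^2=\bar\pi H^2$, so that $b^2\asymp x^{\nu-1}\to0$ as $H\to\infty$. Take $d=T^3$, a further independent sequence of random signs $f_t$, and
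\[
X_t=\big(\sqrt2f_t,\ O_t,\ \sqrt{Tx/d}\ \xi_tZ_{r(t)}'\big)' .
\]
In a burst, set $O_t=Y_t=H\sigma_{r(t)}$. Elsewhere set
\[
O_t=\sqrt{1-x}\,\sigma_t,\qquad Y_t=-\frac{b^2\sigma_t}{(1-\bar\pi)\sqrt{1-x}} .
\]
Then $\E X_tY_t=0$, so $\theta^*=0$. For large $H$, Assumptions \ref{a:dist} and \ref{a:mix} hold with fixed constants, $\Sigma$ is diagonal, $\lambda_1=2$, $\mu=1$, and $\E O_t^2$ is close to one.

Fix a large $H$ and let $T\to\infty$. Then $\rho\to x\E\xi_t^2\asymp x$ and $\tau_2=O(1)$. With probability at least $1-2\bar\pi\ge3/4$ no burst crosses an end of the sample, and we work on this event. Let $e_1,e_2\in\R^T$ be the normalized restrictions of $(\sigma_{r(t)})_{t\le T}$ to the dates inside and outside bursts.

The contribution of the last $d$ predictors to $M$ differs by $o_P(1)$, in Frobenius norm, from the matrix with entries $x\xi_t^21\{r(t)=r(t')\}$. That matrix maps $e_1$ to $e_1$ and $e_2$ to $xe_2$. The contribution of the first predictor maps both vectors to $o_P(1)$. The vectors $o=(O_t/\sqrt T)_{t\le T}$ and $y$ lie in the span of $e_1,e_2$. Their coordinates converge to $(b,\gamma)$ and $(b,O(b^2))$, where $\gamma^2=(1-\bar\pi)(1-x)$. Up to $o_P(1)$, $M$ therefore acts on this span as
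\[
\begin{pmatrix}1+b^2&b\gamma\\ b\gamma&x+\gamma^2\end{pmatrix}=I+b\gamma\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(b^2).
\]

For large $H$ this matrix has one eigenvalue $z_+>1$ and one eigenvalue $z_-<1$. Let $e_\pm$ be the corresponding unit vectors in the span. Since $\phi_0$ is bounded and continuous at $z_\pm$, we have $\phi_0(M)e_+=e_+/z_++o_P(1)$ and $\phi_0(M)e_-=o_P(1)$. The fitted coefficient of $O_t$ is thus
\[
o'\phi_0(M)y=(o'e_+)(e_+'y)/z_++o_P(1).
\]
As $H\to\infty$, $z_+\to1$ and the coordinates of $e_+$ tend to $(1,1)/\sqrt2$. The limit of this coefficient is therefore asymptotic to $b/2$. Hence for large $H$, and then large $T$, the excess risk is at least $b^2/5\ge c\rho^{\,\nu-1}$ with probability at least $1/2$. \qed

\subsection{Proof of Theorem \ref{thm:factor}}

The event $\mathcal E$, inequality \eqref{eq:basic} and the first bound in \eqref{eq:S} use only Assumptions \ref{a:dist}--\ref{a:score}. Let $Q=T^{-1}\sum_tP_tP_t'$ and $B=T^{-1}\sum_tu_tP_t'$. On $\mathcal E$, \eqref{eq:iso} gives $\|Q^{-1}\|\le3/2$. By Assumption \ref{a:score},
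\[
\E\|B\|_F^2\le CK\tau_1/T,\qquad \E\Big\|\frac1T\sum_tP_t(\varepsilon_t+X_t'\theta_u)\Big\|^2\le CK/T .
\]
So with probability at least $1-\delta$, $\mathcal E$ occurs and
\begin{equation}\label{eq:three}
S_1^2\le C(K/T+\rho),\qquad \|B\|^2\le CK\rho\mu,\qquad \|\tilde\theta-\theta^*\|_\Sigma^2\le A_K+CK/T .
\end{equation}

Put $\Gamma=\hat A^{1/2}+2S_1$, $\hat\vartheta=\Lambda_K^{1/2}V_K'\hat\theta$ and $\hat\gamma=V_R'\hat\theta$. Lemma \ref{lem:decomp} gives $\|\hat\gamma\|\le\Gamma/\sqrt\mu$. The vector
\[
r=\frac1T\sum_tX_t(Y_t-X_t'\hat\theta)=(I-\Pi)(\hS\theta^*+g_0)
\]
satisfies, by \eqref{eq:series},
\[
\|r\|\le\sqrt\mu\,\|(I-\Pi)\theta^*\|_{\hS}+\sqrt{2\mu}\,\|(\hS+\mu I)^{-1/2}g_0\|\le\sqrt\mu\,\Gamma .
\]

Let $J=\Lambda_K^{-1/2}V_K'$ and $F=J(I-\Pi)$. From $J\hS=Q\Lambda_KJ+B'V_R'$ we get
\[
Q\Lambda_KF=F\hS(I-\Pi)-B'V_R'(I-\Pi).
\]
Since $\|(Q\Lambda_K)^{-1}\|\le3/(4\mu)$, it follows that $\|F\|\le3\|B\|/\mu$. Moreover $Fr=Jr=Q(\tilde\vartheta-\hat\vartheta)-B'\hat\gamma$, so $\|\tilde\vartheta-\hat\vartheta\|\le6\|B\|\Gamma/\sqrt\mu$. Therefore
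\[
\|\hat\theta-\tilde\theta\|_\Sigma^2\le\|\hat\vartheta-\tilde\vartheta\|^2+\lambda_{K+1}\|\hat\gamma\|^2\le C\kappa\Gamma^2 ,
\]
which proves \eqref{eq:equiv}.

If $\kappa$ is below a sufficiently small constant, \eqref{eq:factor} follows from \eqref{eq:equiv}, \eqref{eq:three} and the triangle inequality. Otherwise $\min\{1,\kappa\}\ge c$, and \eqref{eq:factor} follows from \eqref{eq:basic}, \eqref{eq:three} and $S_2\le S_1$. \qed

\subsection{Proof of Theorem \ref{thm:count}}

\textbf{Part (i).} Proposition \ref{prop:iso}, applied on the span of $V_K$, gives $\hat\lambda_K\ge\lambda_K/2\ge\mu$ with probability at least $1-\delta/3$. On that event $\hat k\ge K$. By interlacing, $\hat k-K$ is at most the number of eigenvalues of $D$ that are at least $\mu$.

Let $c_0=\alpha_0/6$, $\ell=\lfloor(c_0/\rho)^{1/(1+2a/m)}\rfloor\ge1$ and $h=\ell^{2a/m}$. Cut the sample into blocks of length $\ell$. By (B), there are copies $u_t^*$ such that blocks of the same parity are independent and each block differs from the original with probability at most $\beta(\ell)$. Call $t$ \emph{bad} if $u_t^*\ne u_t$ or $\|u_t\|^2>h\tau_1$. This has probability at most $C\ell^{-a}$.

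We have $D\preceq D_1+D_2+D_3$. Here $D_1$ and $D_2$ sum $T^{-1}u_t^*u_t^{*\prime}1\{\|u_t^*\|^2\le h\tau_1\}$ over the odd and the even blocks, and $D_3$ sums $T^{-1}u_tu_t'$ over the bad dates. Each block of $D_1$ or $D_2$ has norm at most $\ell h\tau_1/T\le c_0\mu$. By (T), for $i=1,2$ and $p$ large,
\[
\Prob(\|D_i\|\ge\mu/3)\le p\,(3ep^{-\alpha_0})^{2/\alpha_0}\le C/p .
\]
Outside these two events, $\hat k-K\le3\tr(D_3)/\mu$. By H\"older's inequality and \eqref{eq:nu},
\[
\E\tr(D_3)/\mu\le C(\tau_1/\mu)\,\ell^{-a(1-2/m)}\le CT\rho^{\,\nu}.
\]
Markov's inequality completes the proof of part (i).

\medskip\noindent\textbf{Part (ii).} Use the process with bursts, with $d=p-K$ and $H^{2+m/a}=64/\rho$. Let $u_t=\xi_tZ_{r(t)}/(\E\xi_t^2)^{1/2}$. Independently, let $P_t$ be i.i.d.\ uniform on $\{-1,1\}^K$, and let $Y_t$ be its first coordinate. Then $X_t=(\sqrt\lambda P_t',u_t')'$ has covariance $\Sigma$, Assumptions \ref{a:dist}--\ref{a:score} hold, $A_K=0$ and $\|\theta^*\|_\Sigma=1$.

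Since $T\bar\pi/\ell\asymp T\rho^{\,\nu}\to\infty$, with probability tending to one the sample contains at least $n=2\lceil cT\rho^{\,\nu}\rceil$ complete bursts. Let $z_1,\ldots,z_n$ be the vectors $Z_r/\sqrt d$ attached to the first $n$ of them. As $\ell H^2\ge32/\rho=16\lambda T/d$ and $\E\xi_t^2\le2$,
\[
D\succeq8\lambda\sum_{i\le n}z_iz_i' .
\]
Given $\{\zeta_r\}$, the Gram matrix $G$ of the $z_i$ has $\E\|G-I\|_F^2\le n^2/d$. At most $4\|G-I\|_F^2$ of its eigenvalues lie below $1/2$. The probability that more than $n/2$ do so is at most $8n/d\le C\rho^{\,\nu-1}\to0$.

Thus $\hat\lambda_{n/2}\ge4\lambda$ with probability tending to one. On this event, for every $1\le k\le n/2$,
\[
\|\hat\theta_k\|_\Sigma^2\le\lambda\|\hat\theta_k\|^2\le\frac{\lambda}{\hat\lambda_k}\cdot\frac1T\sum_tY_t^2\le\frac14 .
\]
Hence $R(\hat\theta_k)-R^*\ge(1-1/2)^2=1/4$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

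Auffinger, A., Ben Arous, G. and P\'ech\'e, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{J. Econometrics} 235.

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. \emph{Electron. J. Statist.} 14.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Bing, X., Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2021). Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. \emph{J. Mach. Learn. Res.} 22.

Blanchard, G. and M\"ucke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18.

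Boot, T. and Keijsers, B. (2025). Diffusion index forecasts under weaker loadings: PCA, ridge regression, and random projections. arXiv:2506.09575.

Brownlees, C., Gu\dh mundsson, G. S. and Wang, Y. (2024). Performance of empirical risk minimization for principal component regression. arXiv:2409.03606.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50.

Green, A. and Romanov, E. (2025). The high-dimensional asymptotics of principal component regression. \emph{Ann. Statist.} 53.

Hucker, L. and Wahl, M. (2023). A note on the prediction error of principal component regression in high dimensions. \emph{Theory Probab. Math. Statist.} 109.

Jiang, P., Uematsu, Y. and Yamagata, T. (2023). Revisiting asymptotic theory for principal component estimators of approximate factor models. arXiv:2311.00625.

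Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83.

Onatski, A. and Wang, C. (2021). Spurious factor analysis. \emph{Econometrica} 89.

Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. \emph{J. Amer. Statist. Assoc.} 97.

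Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.} 24.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}. Springer.

Zhao, P. (2026). De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638.

\endgroup
\end{document}
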